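# Optimal Learning by Lottery: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Dance and Zoeter that their hopeful mechanism (HM) is, in the limit, an optimal incentive compatible policy for learning while selling. We bound the welfare of any competing policy directly. A telescoping sum splits each buyer's surplus into one term per visit. Averaging the allocation over the buyer's own past then gives a one-step mechanism that HM could have chosen. No characterization of feasible policies, comparison of experiments or belief dynamics is needed. The proof covers multiple items, repeat buyers, atoms and arbitrarily dependent valuations.

## 1 INTRODUCTION

A seller faces a stream of buyers whose valuation distribution is unknown. Buyers may return, and may lie today to obtain better terms tomorrow. Dance and Zoeter [1] proposed the *hopeful mechanism (HM)* for this problem. HM offers each buyer the best one-step mechanism given the *other* buyers' past valuations, mixed with weight $\kappa$ with a menu of lotteries that reveals the buyer's own valuation. Their main result [1, Theorem 1] is that HM becomes optimal as $\kappa\to0$.

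Their proof has four ingredients:

1. The mixture reveals valuations (their Lemma 3).
2. Finer observations are more valuable (their Lemma 2).
3. Feasible policies can be characterized up to a redistribution of payments (their Lemma 4, proved in a supplement).
4. The resulting Markov decision problem over beliefs has a myopic solution.

Related ideas occur in other models. Prices computed from other buyers' bids are used by Segal [2] for a single sale and by Kanoria and Nazerzadeh [3] for repeated auctions. Zuo [4] uses menus to learn the fixed valuation of an impatient buyer. We know of no other proof of the theorem of [1].

**Contributions**

We keep the first ingredient, which is reproved in Section 2. In Section 3 we replace the other three by a telescoping sum and a conditional expectation. The saving comes from not trying to show that a competing policy ignores the buyer's past. Its allocations need not do so (Section 4), but welfare is linear, so the dependence can be averaged away at no cost. What the competitor learns never has to be examined.

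The tools are classical. Lemma 1 is revenue equivalence [5], proved by a standard subdivision argument; see [6, 7] for other derivative-free treatments. The averaging is the Rao–Blackwell device [8]. Amin, Rostamizadeh and Syed [9] use a different average, over time, to reduce a repeated sale to a single one.

Our Lemma 3 is the counterpart of Lemma 4 of [1], but decomposes only the surplus. We have not had access to the supplement of [1]. Our comparison is therefore with its main text, and we claim no priority for that decomposition.

## 2 ONE-STEP MECHANISMS

With $n$ items, the set of lotteries for a unit-demand buyer is $\Delta:=\{z\in\mathbb R^n: z\ge0,\ \sum_i z_i\le1\}$. Valuations and reports range over a nonempty convex Borel set $D$, and $V>0$ is a constant with $v/V\in\Delta$ for all $v\in D$. For the bounded range $D=[0,V_0]^n$ of [1], take $V=nV_0$. The factor $n$ is needed for $v/V$ to be a lottery.

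A *mechanism* is a Borel map $\mathcal M=(z,p):D\to\Delta\times\mathbb R$, giving a lottery and a price for each report. Its *surplus* is $u(x):=z(x)\cdot x-p(x)$. It is *individually rational (IR)* if $u\ge0$, and *incentive compatible (IC)* if

$$u(x')\ \ge\ u(x)+z(x)\cdot(x'-x)\qquad\text{for all }x,x'\in D. \tag{1}$$

The right side is what a buyer with valuation $x'$ obtains by reporting $x$. This form of IC is familiar from [10].

**Lemma 1** *If two functions $F,G:D\to\mathbb R$ satisfy (1) with the same $z$, then $F-G$ is constant.*

**Proof.** Both $F(x')-F(x)$ and $G(x')-G(x)$ lie between $z(x)\cdot(x'-x)$ and $z(x')\cdot(x'-x)$. So $H:=F-G$ satisfies

$$|H(x')-H(x)|\le (z(x')-z(x))\cdot(x'-x).$$

Apply this to each of $N$ equal pieces of the segment from $x$ to $x'$, and add. The right sides telescope, giving the same bound divided by $N$. Let $N\to\infty$. □

Let $\mathcal Q(x):=(x/V,\ |x|^2/(2V))$. This is the revealing menu of [1], a form of the quadratic scoring rule [11].

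**Lemma 2** *If $\mathcal M$ is IC and IR and $0<\kappa\le1$, then $(1-\kappa)\mathcal M+\kappa\mathcal Q$ is IC and IR, and assigns distinct lotteries to distinct reports.*

**Proof.** Under $\mathcal Q$, valuation $v$ and report $x$ yield $(|v|^2-|v-x|^2)/(2V)$. Hence the mixture is IR, and the truth is its unique best report. If two reports shared a lottery, each would have to be strictly cheaper than the other. □

## 3 OPTIMAL IC LEARNING BY AVERAGING

**Model Definition.** At time $t=1,\dots,T$, a buyer $b_t$ from a countable set arrives with valuation $v_t\in D$. A *scenario* $\omega=(b_t,v_t)_{t=1}^T$ consists of any possible arrival sequence together with any valuations in $D$. Write $\tau_b:=\{t:b_t=b\}$. The scenario has an arbitrary distribution that does not depend on the seller's actions. This includes the case of [1], where valuations are iid given a parameter drawn from a prior, and the extension to dependent valuations noted there.

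A *policy* $\pi$ consists of Borel functions $z_t(\omega)\in\Delta$ and $p_t(\omega)\in\mathbb R$ that depend only on the first $t$ identities and reports. The seller of [1] sees only the chosen lotteries. These are determined by the reports, so every policy of [1] is included. The total surplus of buyer $b$ is

$$U_b(\omega):=\sum_{t\in\tau_b}\big(z_t(\omega)\cdot v_t-p_t(\omega)\big).$$

As in [1], a policy is *feasible* if for all $b$ and $\omega$ it satisfies

- **IR:** $U_b(\omega)\ge0$;
- **IC:** $U_b(\omega)\ge\sum_{t\in\tau_b}\big(z_t(\omega')\cdot v_t-p_t(\omega')\big)$ whenever $\omega'$ differs from $\omega$ only in the valuations of $b$.

Fix cost vectors $c_t$ and weights $\alpha\ge\beta\ge0$. Selling lottery $z$ at price $p$ to valuation $v$ at time $t$ gives *welfare*

$$\alpha(p-c_t\cdot z)+\beta(v\cdot z-p)=\alpha(v-c_t)\cdot z-(\alpha-\beta)(v\cdot z-p).$$

We denote this by $W_t(\mathcal M,v)$ when $(z,p)=\mathcal M(v)$. The objective is expected total welfare,

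$$J(\pi):=\mathbb E\Big[\alpha\sum_t(v_t-c_t)\cdot z_t(\omega)-(\alpha-\beta)\sum_bU_b(\omega)\Big]. \tag{2}$$

For feasible $\pi$ the integrand is bounded above, so the expectation is well defined.

**Hopeful Mechanism (HM).** Split the information preceding the report at time $t$ into

$$y_t:=\big(b_1,\dots,b_t,\ (v_s)_{s<t,\ b_s\ne b_t}\big),\qquad h_t:=(v_s)_{s<t,\ b_s=b_t}.$$

Thus $h_t$ is the current buyer's own past, and we may write $z_t(\omega)=z_t(y_t,h_t,v_t)$. We will use repeatedly that

$$\text{for } t\in\tau_b,\ \ y_t\text{ involves none of the valuations of }b. \tag{3}$$

The *myopic mechanism* $\mathcal M_t^*(y)$ maximizes $\mathbb E[W_t(\mathcal M,v_t)\mid y_t=y]$ over IC and IR mechanisms. A (measurable) choice of maximizer is part of the definition of HM. For $0<\kappa\le1$, the policy $\mathrm{HM}_\kappa$ offers $(1-\kappa)\mathcal M_t^*(y_t)+\kappa\mathcal Q$ at time $t$. Put

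$$J^*:=\sum_t\mathbb E\,W_t(\mathcal M^*_t(y_t),v_t),\qquad J_{\mathcal Q}:=\sum_t\mathbb E\,W_t(\mathcal Q,v_t).$$

Both are finite: $\mathcal Q$ is bounded, IR bounds welfare above, and the myopic mechanism does at least as well in expectation as selling nothing.

**Lemma 3** *For every feasible policy there are bounded Borel functions $u_t\ge0$ such that, for all $\omega$, $b$, $t$ and $x\in D$,*

$$U_b(\omega)\ \ge\ \sum_{s\in\tau_b}u_s(y_s,v_s), \tag{4}$$

$$u_t(y_t,x)\ \ge\ u_t(y_t,v_t)+z_t(y_t,h_t,v_t)\cdot(x-v_t). \tag{5}$$

**Proof.** Let $\omega[t{:}x]$ be $\omega$ with $v_t$ replaced by $x$. For $t\in\tau_b$, IC with true scenario $\omega[t{:}x]$ and reported scenario $\omega$ gives

$$U_b(\omega[t{:}x])\ \ge\ U_b(\omega)+z_t(y_t,h_t,v_t)\cdot(x-v_t). \tag{6}$$

So $x\mapsto U_b(\omega[t{:}x])$ satisfies (1) with the allocation $z_t(y_t,h_t,\cdot)$, whatever happens after time $t$. Fix $a\in D$. By Lemma 1, the difference $U_b(\omega)-U_b(\omega[t{:}a])$ depends only on $(y_t,h_t,v_t)$. Call its value $d_t(y_t,v_t)$ when $h_t=(a,\dots,a)$, and set

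$$u_t(y,x):=d_t(y,x)-\inf_{x'\in D}d_t(y,x').$$

The function $d_t(y,\cdot)$ vanishes at $a$ and is 1-Lipschitz by (6). Hence $u_t$ is bounded, and it is Borel because the infimum may be taken over a countable dense set.

Now reset the valuations of $b$ to $a$ one at a time, *earliest first*. When $v_t$ is reset, the earlier valuations of $b$ already equal $a$, so $U_b$ drops by exactly $d_t(y_t,v_t)$. Adding these drops and using (3),

$$U_b(\omega)=r_b+\sum_{t\in\tau_b}u_t(y_t,v_t), \tag{7}$$

where $r_b$ does not depend on the valuations of $b$. The infimum of the right side over those valuations is $r_b$. So IR gives $r_b\ge0$, which proves (4). Substituting (7) into (6) gives (5). □

**Theorem 1 (Dance and Zoeter)** *For $0<\kappa\le1$, $\mathrm{HM}_\kappa$ is feasible and needs to observe only identities and chosen lotteries. Moreover,*

$$\lim_{\kappa\to0}J(\mathrm{HM}_\kappa)=J^*=\sup_{\pi\ \mathrm{feasible}}J(\pi).$$

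**Proof.** By Lemma 2 the seller can read each report from the chosen lottery, and so inductively knows $y_t$. By (3), no buyer can influence the mechanisms offered to her. Each of these is IC and IR, so summing over her visits shows that $\mathrm{HM}_\kappa$ is feasible. Welfare is linear in $(z,p)$, so

$$J(\mathrm{HM}_\kappa)=(1-\kappa)J^*+\kappa J_{\mathcal Q}\ \longrightarrow\ J^*.$$

It remains to show that $J(\pi)\le J^*$ for any feasible $\pi$. Take $u_t$ from Lemma 3. Using a regular conditional distribution of $h_t$ given $(y_t,v_t)$, average out the buyer's own past:

$$\bar z_t(y,x):=\int z_t(y,h,x)\ \mathbb P(dh\mid y_t=y,\ v_t=x)\ \in\Delta.$$

Let $\bar{\mathcal M}_t(y)$ be the mechanism that sells $\bar z_t(y,x)$ at price $\bar z_t(y,x)\cdot x-u_t(y,x)$. Its surplus is $u_t(y,\cdot)\ge0$, so it is IR. It is also IC, since (5) holds for every value of $h_t$ and therefore survives averaging. Thus it is one of the mechanisms over which $\mathcal M_t^*(y)$ is optimal. Consequently

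$$\begin{aligned}
J(\pi)&\le\sum_t\mathbb E\big[\alpha(v_t-c_t)\cdot z_t(y_t,h_t,v_t)-(\alpha-\beta)u_t(y_t,v_t)\big]\\
&=\sum_t\mathbb E\,W_t(\bar{\mathcal M}_t(y_t),v_t)\ \le\ J^*.
\end{aligned}$$

The first inequality uses (2), (4) and $\alpha\ge\beta$. The equality follows by conditioning on $(y_t,v_t)$. □

**Inexact Maximizers.** The argument does not depend on the myopic maximum being attained. Define each term of $J^*$ as a supremum over measurable families $y\mapsto\mathcal M(y)$ of IC and IR mechanisms, and run HM with families within $\kappa$ of these suprema. The upper bound is unchanged, and HM loses at most a further $T\kappa$.

## 4 TWO EXAMPLES

These examples are not needed for the proof. They explain why it averages and why it uses convexity. Both have one item, one buyer, $T=2$, zero costs and revenue as welfare.

**Allocations May Depend on the Past.** Let $D=[0,1]$ and post the price $1/2$ at both times, except that a report $v_2=1/2$ receives probability $v_1$ at price $v_1/2$. Every lottery costs $1/2$ per unit of probability, and truthful reports earn the largest possible surplus $\max(v_t-1/2,0)$ at each time. So the policy is feasible.

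Yet $z_2$ depends on $v_1$, and no redistribution of payments changes this. The characterization in [1, Lemma 4] must therefore be read up to tie-breaking, which can affect revenue when there are atoms. Averaging handles such policies without a separate argument.

**Constraints Must Hold Off the Support.** Theorem 1 allows discrete distributions, provided that the constraints hold on the whole convex range $D$. It fails if they are imposed only on the support.

Suppose that $D=\{1,2,3\}$. With probability $1/2$ both valuations equal $2$, and otherwise they are iid uniform on $\{1,3\}$. Each has marginal distribution $(1/4,1/2,1/4)$. For a one-step mechanism, IR and IC give in turn

$$p(1)\le z(1),\qquad p(2)\le2z(2)-z(1),\qquad p(3)\le3z(3)-z(2)-z(1).$$

Its revenue is thus at most $\tfrac34z(2)+\tfrac34z(3)-\tfrac12z(1)\le\tfrac32$. Price $2$ attains this, so $J^*=3$.

Now post price $2$, followed by price $2$ after a purchase and price $3$ after a refusal. Sell whenever the report is at least the price. A buyer with $v_1=1$ loses $1$ by purchasing and later saves at most $1$. A buyer with $v_1\ge2$ gains nothing by refusing. So this policy is feasible on $\{1,2,3\}$, and it earns $\tfrac12\cdot4+\tfrac12\cdot\tfrac94=\tfrac{25}8>J^*$.

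## 5 CONCLUSIONS

We proved that HM is optimal in the limit by turning any feasible policy into a sequence of one-step mechanisms that ignore the current buyer's past and have at least the same expected welfare. HM optimizes over exactly these mechanisms, and its loss from revealing valuations is $\kappa(J^*-J_{\mathcal Q})$. The second example shows that a buyer's own past can be valuable when the set of possible valuations is finite. It would be interesting to describe the optimal policy in that case.
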